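\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{A square-root law for reconstructing the hidden part of a random
regular network from a noisy dynamical structure function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamical structure function of a linear network describes the causal
relations among its measured states. We ask how many states must be measured
for an inexact estimate of this function to reveal the hidden states and their
connections as well. We answer this question, up to logarithmic factors, for
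networks on a uniformly random $d$-regular directed graph with $n$ nodes and
fixed $d\ge3$. The weights are assumed to be bounded, and the weights of
shortest paths between measured nodes not to sum to nearly zero. With
probability tending to one, $\sqrt n\log^2 n$ measured states suffice. From data
of inverse polynomial accuracy, a polynomial-time algorithm then returns the
exact number of hidden states, the exact graph, and estimates of all weights up
to the units of the hidden states. With $o(\sqrt{n/\log n})$ measured states, no
method recovers the graph for all such weights from data of this accuracy.
\end{abstract}

\section{Introduction}
In a biochemical pathway, as in many other large networks, only a small part of
the state can be measured. Dynamical structure functions were introduced in
\cite{GW} to describe a linear network as it appears from that part. They can be
identified from suitably designed experiments \cite{GW}, and methods exist to
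estimate them in the presence of noise \cite{robust}.

The next question concerns the states that were not measured. Yuan, Stan,
Warnick and Gon\c{c}alves \cite{YSWG} proposed to count them through a minimal
realization of the dynamical structure function, in order to assess the
complexity of a pathway and to guide new measurements. Their algorithm was
extended in \cite{YGG}. This approach has two limitations. It rests on exact
pole-zero cancellations, which estimation errors destroy. It also leaves the
connections among hidden states undetermined, because a change of hidden
coordinates does not affect the data. Some prior knowledge is therefore
indispensable, and sparsity is the natural candidate (see \cite{Howes} for an
analysis of sparsity and minimality as heuristics).

This paper takes as its prior knowledge that the network is a typical regular
one: its graph is drawn uniformly from the directed graphs on $n$ nodes with all
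in-degrees and out-degrees equal to a fixed $d\ge3$. We obtain three results.

First, $p\ge\sqrt n\log^2n$ measured states suffice, with high probability, to
reconstruct the whole network (Theorem~\ref{th:main}). The weights may be any
bounded numbers satisfying a non-cancellation condition. That condition holds
for link weights that are positive and bounded away from zero, and with high
probability for independent link weights with bounded densities. The algorithm
runs in polynomial time, is not told $n$, and tolerates errors of inverse
polynomial size. A polynomial number of noisy measurements is thus enough.

Second, the exponent $1/2$ is optimal. Already for one fixed choice of weights,
if $p=o(\sqrt{n/\log n})$ then no procedure finds the graph from polynomially
many noisy measurements (Theorem~\ref{th:lower}).

Third, minimal order alone does not reveal the hidden states at this accuracy.
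For the same weights and $p=\lceil\sqrt n\log^2n\rceil$, the data are consistent
with a realization having $O(\sqrt n\log^3n)$ hidden states, while the algorithm
finds all $n-p$ of them (Example~\ref{ex}).

The closest earlier work is that of Anandkumar, Hassidim and Kelner \cite{AHK}
on a different model, undirected Erd\H{o}s--R\'enyi graphs probed by end-to-end
delays. They use $n^\gamma$ participating nodes, for certain exponents
$1/2<\gamma<1$. They obtain an approximate reconstruction from shortest paths,
and a consistent one when second shortest paths are also observed. They also
prove a lower bound by counting, as we do. For regular directed graphs, we obtain
exact reconstruction from shortest paths alone, at the exponent that counting
allows.

For dynamical models, the lengths of hidden paths were used in \cite{SEKZ} to
recover hidden parts that are trees. In \cite{BILL}, undirected graphs satisfying
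a ``two-points condition'' are determined from exact spectral data, with hidden
nodes represented by their distances to the measured ones. We use a similar
representation, and compare nodes by counting the measured nodes in large
neighborhoods, as in seeded graph matching \cite{MX}. Identifiability of the
parameters when the graph is already known is studied in \cite{BD,HGB}.

Section~\ref{sec:model} presents the model and relates the dynamical structure
function to shortest paths. Section~\ref{sec:alg} contains the main result and
the algorithm. Section~\ref{sec:ex} gives an example, from which the lower bound
follows, and Section~\ref{sec:concl} concludes. The facts needed about random
graphs are proved in the Appendix.

\section{System Model}\label{sec:model}
Consider the system
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
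\begin{bmatrix}y\\z\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u,
\end{equation}
where $y\in\mathbb R^p$ is measured and $z\in\mathbb R^{n-p}$ is hidden. Put
$[W~~V]=[A_{11}~~B_1]+A_{12}(sI-A_{22})^{-1}[A_{21}~~B_2]$, and let $R$ be the
diagonal part of $W$. The \emph{dynamical structure function} \cite{GW} is the
pair
\begin{equation}\label{eq:QP}
Q=(sI-R)^{-1}(W-R),\qquad P=(sI-R)^{-1}V.
\end{equation}
We wish to recover the state matrix $A=(a_{wv})$. Our algorithm uses only $Q$, so
nothing is assumed about the inputs.

The \emph{graph} $\Gamma$ of $A$ has nodes $1,\dots,n$, and a link $v\to w$
whenever $v\ne w$ and $a_{wv}\ne0$. The measured nodes form the set
$M=\{1,\dots,p\}$. The diagonal entries $a_{vv}$ are called self-loops and are
not counted as links. We write $N$ for the off-diagonal part of $A$, and
$\dist(v,w)$ for the length of a shortest directed path from $v$ to $w$.
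Logarithms are natural unless a base is shown. ``With high probability''
(w.h.p.) means with probability tending to one as $n\to\infty$.

The weight $a(\pi)$ of a path $\pi$ is the product of the weights of its links.
Summing over the shortest paths $\pi$ from $v$ to $w$, define
\[
f(v,w)=\sum_\pi a(\pi),\qquad
g(v,w)=\sum_\pi a(\pi)\sum_{x\in\pi,\;x\ne v}a_{xx}.
\]
In particular $f(v,v)=1$ and $g(v,v)=0$. It was observed in
\cite[Proposition~1]{YSWG} that the first term of $Q$ at infinity gives the links
between measured nodes. The later terms give the longer paths.

\begin{proposition}\label{prop:paths}
Write $F(s)=(I-Q(s))^{-1}=\sum_{t\ge0}F_ts^{-t}$. Let $i,j\in M$ and
$k=\dist(i,j)$. Then $(F_t)_{ji}=0$ for $t<k$ and, if $k$ is finite,
\begin{equation}\label{eq:coef}
(F_k)_{ji}=f(i,j),\qquad (F_{k+1})_{ji}=g(i,j)+(N^{k+1})_{ji}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:QP}, $F=(sI-W)^{-1}(sI-R)$, and $(sI-W)^{-1}$ is the upper left
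block of $(sI-A)^{-1}$. Hence
\[
F_{ji}(s)=\bigl(1-a_{ii}s^{-1}+O(s^{-2})\bigr)\sum_{t\ge0}(A^t)_{ji}s^{-t}.
\]
The entry $(A^t)_{ji}$ is the total weight of the walks of $t$ steps from $i$ to
$j$, self-loops being allowed. There are none for $t<k$, and for $t=k$ they are
the shortest paths. A walk of $k+1$ steps either uses no self-loop or is a
shortest path with one self-loop inserted. The first factor removes the
insertions at $i$.
\end{IEEEproof}

We make two assumptions on the weights, for a fixed constant $\kappa\ge1$:
\begin{enumerate}
\item[(W.1)] all entries of $A$ have modulus at most $\kappa$;
\item[(W.2)] $|f(i,j)|\ge n^{-\kappa}$ for all $i,j\in M$ with
$\dist(i,j)\le\log_dn$.
\end{enumerate}

\begin{lemma}\label{lem:weights}
If all link weights exceed a positive constant, then (W.2) holds for a suitable
constant $\kappa$. If the link weights are independent random variables, of
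either sign, with densities bounded by a constant $b$, then (W.2) holds w.h.p.\
for a suitable constant $\kappa$.
\end{lemma}
\begin{IEEEproof}
The first claim is immediate. For the second, each weight $a$ satisfies
$\mathbb E|a+c|^{-1/2}\le1+4b$ for every real $c$. The polynomial $f=f(i,j)$ is a
nonempty sum of distinct squarefree monomials of degree $k=\dist(i,j)$. Write
$f=af_1+f_0$, where the weight $a$ occurs in $f$ but not in $f_0$ or $f_1$. Then
$\mathbb E|f|^{-1/2}\le(1+4b)\mathbb E|f_1|^{-1/2}$, and $f_1$ is a sum of the
same kind, of degree $k-1$. Thus $\mathbb E|f|^{-1/2}\le(1+4b)^k$. By Markov's
inequality, (W.2) fails with probability at most
$n^2(1+4b)^{\log_dn}n^{-\kappa/2}$.
\end{IEEEproof}

From now on $d\ge3$ is fixed, and $\Gamma$ is uniformly distributed over the
directed graphs on $\{1,\dots,n\}$ in which each node has $d$ incoming and $d$
outgoing links. The set $M$ is fixed in advance, so the choice of measured states
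uses no knowledge of the network.

\section{Algorithm to reconstruct the hidden network}\label{sec:alg}

\begin{theorem}\label{th:main}
Fix $d\ge3$ and $\kappa,c\ge1$. There are a constant $C$ and an algorithm,
depending only on $d,\kappa,c$, with the following property. If
$p\ge\sqrt n\log^2n$, then w.h.p.\ the statements below hold simultaneously for
all $A$ that have graph $\Gamma$ and satisfy (W.1) and (W.2).

The algorithm is given $p$ and the matrices $Q(\mathrm i\omega)$ at $O(\log n)$
frequencies of its choice, with arbitrary errors of modulus at most $n^{-C}$ in
each entry. After polynomially many arithmetic operations it returns, up to a
renumbering of the hidden nodes,
\begin{enumerate}
\item the number $n$ and the graph $\Gamma$, exactly;
\item every link weight of $D^{-1}AD$ with relative error at most $n^{-c}$, where
$D$ is an invertible diagonal matrix with $D_{ii}=1$ for $i\in M$;
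\item every self-loop $a_{vv}$ with error at most $n^{-c}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The renumbering and the matrix $D$ cannot be avoided, since neither changes $Q$.
If each reading of $Q(\mathrm i\omega)$ carries independent standard Gaussian
noise, then averaging $n^{2C+1}$ readings per frequency gives the required
accuracy w.h.p.
\end{remark}

The algorithm names each node by the measured nodes that lie upstream of it. For
any node $v$, let
\[
\In_t(v)=\{i\in M:\dist(i,v)\le t\},\qquad
\Out_t(v)=\{j\in M:\dist(v,j)\le t\}.
\]
For $v\in M$ these sets can be read from the data. For a hidden $v$, they appear
as a block $\In_r(v)\times\Out_r(v)$ of pairs at distance at most $2r$. The block
is large if $d^r\gg n/p$, and such distances are unusual if $d^{2r}\ll n$. Both
requirements can be met when $p\gg\sqrt n$. There is no need to search for the
blocks, because the block of one node leads to those of its out-neighbors. The
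following conditions make this precise.

\begin{definition}
A graph is \emph{resolved at scale} $(r,\sigma)$, where $r\ge1$ and $\sigma>0$,
if the following hold for all nodes $v$.
\begin{enumerate}
\item[(G.1)] $|\Out_r(v)|\ge0.88\sigma$. The set $\In_r(v)$ is nonempty, and
differs from $\In_r(w)$ for all $w\ne v$.
\item[(G.2)] If $j\in M\setminus\Out_{r+1}(v)$, then $\dist(i,j)>2r+1$ for some
$i\in\In_r(v)$.
\item[(G.3)] If $i\in M\setminus\In_r(v)$, then
$|\Out_r(v)\cap\Out_{2r}(i)|\le0.67\sigma$. If in addition $i\notin\In_r(w)$ for
all links $v\to w$, then $|\Out_{r+1}(v)\cap\Out_{2r}(i)|\le0.67\sigma$.
\item[(G.4)] For each link $v\to w$, some $i\in\In_r(w)$ satisfies
$|\Out_{r+1}(v)\cap\Out_{2r}(i)|\le1.01\sigma$.
\item[(G.5)] For each link $v\to w$, there is $i\in\In_r(w)$ such that all
shortest paths from $i$ to $w$ end with this link.
\item[(G.6)] For all $i,i'\in\In_r(v)$, there is $j\in\Out_r(v)$ such that all
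shortest paths from $i$ to $j$ and from $i'$ to $j$ pass through $v$.
\item[(G.7)] The bipartite graph with two copies $x^+,x^-$ of each node $x$, and
an edge $x^+w^-$ for each link $x\to w$, is connected.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:random}
Let $p\ge\sqrt n\log^2n$. Let $r$ be the least integer with
$|\Out_r(1)|\ge(\log p)^{5/4}$, and put $\sigma=|\Out_r(1)|$. Then w.h.p.\ $r$
exists, $2r+1\le\log_dn$, and $\Gamma$ is resolved at scale $(r,\sigma)$.
\end{proposition}

The proof is in the Appendix. We now assume this conclusion and prove
Theorem~\ref{th:main} by describing and justifying the algorithm.

\medskip
\noindent{\em {\bf Step 1:} Find the distances between measured nodes.}

Let $\mu=(d+1)\kappa$, so that $\|A\|\le\mu$ in the maximum row sum norm. For
$|s|\ge4\mu$ we have $\|W\|\le4\mu/3$, and therefore $\|Q\|\le1/2$ and
$\|F\|\le2$. The function $\zeta\mapsto F(100\mu\mathrm i/\zeta)$ is thus
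analytic for $|\zeta|\le25$. Its $k$th Taylor coefficient is
$(100\mu\mathrm i)^{-k}F_k$, and has norm at most $2\cdot25^{-k}$.

For an even $L$, evaluate this function at the $L$ zeros of the Chebyshev
polynomial of degree $L$, and interpolate. Errors of size $\eta\le1/(4p)$ in the
entries of $Q$ cause errors of at most $8p\eta$ in these values. Truncating the
Taylor series to degree $L-1$ changes them by at most $3\cdot25^{-L}$.

A polynomial of degree less than $L$ that is bounded by $1$ at the $L$ points has
Chebyshev coefficients bounded by $2$. Its ordinary coefficients are then bounded
by $2\sum_{k<L}3^k\le3^L$. Hence the entries of $F_k$, for $k<L$, are obtained
with error at most
\[
(100\mu)^k\,3^L\,(3\cdot25^{-L}+8p\eta).
\]
Recall that $p\le n\le p^2$. Given any constant $C_1$, choose $L$ as a large
multiple of $\log p$, and then $\eta=n^{-C}$ with $C$ large. The error is then
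below $n^{-C_1}$ for all $k\le2\log_dp$.

Estimate $\dist(i,j)$ by the first such $k$ for which the computed
$|(F_k)_{ji}|$ exceeds $p^{-2\kappa}/2$, and by $\infty$ if there is none. Take
$C_1>2\kappa+1$. By Proposition~\ref{prop:paths} and (W.2), the estimate is never
too small, and it is exact when $\dist(i,j)\le\log_dn$. This gives $r$, $\sigma$,
and all distances up to $2r+1$ between measured nodes.

\medskip
\noindent{\em {\bf Step 2:} Find the hidden nodes and all links.}

Keep a list of subsets of $M$, starting with the sets $\In_r(v)$, $v\in M$.
Process each set $\In_r(v)$ on the list once, as follows. Compute
\[
\Omega=\{j\in M:\dist(i,j)\le2r+1\text{ for all }i\in\In_r(v)\},\qquad
T_i=\Omega\cap\Out_{2r}(i)\quad(i\in M).
\]
For each $i$ with $0.88\sigma\le|T_i|\le1.01\sigma$, form the set
\[
J_i=\{i'\in M:|T_i\cap T_{i'}|\ge0.88\sigma\}.
\]
Unless $J_i=\In_r(v)$, draw a link from $\In_r(v)$ to $J_i$ (once), and add $J_i$
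to the list if it is new.

\begin{lemma}\label{lem:step}
The sets $J_i$ other than $\In_r(v)$ are exactly the sets $\In_r(w)$ for which
$v\to w$ is a link.
\end{lemma}
\begin{IEEEproof}
By the triangle inequality and (G.2), $\Omega=\Out_{r+1}(v)$. Let $w$ be $v$ or
an out-neighbor of $v$. Then
\begin{equation}\label{eq:contain}
\Out_r(w)\subseteq T_i\qquad\text{for every }i\in\In_r(w).
\end{equation}
Suppose that $i\in\In_r(w)$ and $|T_i|\le1.01\sigma$. By \eqref{eq:contain} and
(G.1), the set $J_i$ is formed and contains $\In_r(w)$. Moreover $T_i$ has at
most $0.13\sigma$ elements outside $\Out_r(w)$. So for $i'\notin\In_r(w)$, the
first part of (G.3) gives $|T_i\cap T_{i'}|\le0.67\sigma+0.13\sigma<0.88\sigma$.
Hence $J_i=\In_r(w)$.

By the second part of (G.3), every $i$ for which $J_i$ is formed lies in
$\In_r(w)$ for some such $w$. By (G.4), every out-neighbor $w$ of $v$ occurs.
\end{IEEEproof}

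The new sets are exact, so errors do not build up as the algorithm moves into the
hidden part. By (G.1), every node can be reached from $M$, and different nodes
have different sets. The process therefore stops after $n$ sets and returns
$\Gamma$, with the measured nodes correctly labeled.

\medskip
\noindent{\em {\bf Step 3:} Find the link weights.}

Choose a reference node $i_v\in\In_r(v)$ for each $v$, with $i_v=v$ if $v\in M$.
Given $i\in\In_r(v)$, use the known graph to select $j$ as in (G.6) for the pair
$i,i_v$. Then $f(i,j)=f(i,v)f(v,j)$, and the same holds with $i_v$ in place of
$i$. By (W.2) none of these factors is zero. We can therefore compute from the
data
\[
\phi_v(i):=\frac{f(i,v)}{f(i_v,v)}=\frac{f(i,j)}{f(i_v,j)}.
\]
Put $D_{vv}=f(i_v,v)$. For a link $v\to w$, take $i$ as in (G.5). Then
$i\in\In_r(v)$ and $f(i,w)=a_{wv}f(i,v)$, so that
\[
(D^{-1}AD)_{wv}=\phi_w(i)/\phi_v(i).
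\]
This expression involves four values of $f$, each of modulus at least
$n^{-\kappa}$. Its relative error is $O(n^{\kappa-C_1})$.

\medskip
\noindent{\em {\bf Step 4:} Find the self-loops.}

For $i,j\in M$, the entry $(N^{k+1})_{ji}$ is unchanged when $N$ is replaced by
$D^{-1}ND$. So Step~3 and \eqref{eq:coef} give $g(i,j)$ whenever
$\dist(i,j)\le2r$. Put $\ell=g/f$. If all shortest paths from $i$ to $j$ pass
through $v$, then $\ell(i,j)=\ell(i,v)+\ell(v,j)$. With the choices of Step~3 we
can thus compute
\[
\psi_v(i):=\ell(i,v)-\ell(i_v,v)=\ell(i,j)-\ell(i_v,j).
\]
For a link $v\to w$ and $i$ as in (G.5), we have $\ell(i,w)=\ell(i,v)+a_{ww}$,
and hence
\[
\psi_w(i)-\psi_v(i)=\xi_v^++\xi_w^-,\qquad\text{where }
\xi_v^+=\ell(i_v,v),\quad\xi_w^-=a_{ww}-\ell(i_w,w).
\]
By (G.7) there is a path from $v^+$ to $v^-$ in the bipartite graph. The
alternating sum of these known quantities along it is $\xi_v^++\xi_v^-=a_{vv}$.

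To bound the error, note that $(N^{k+1})_{ji}$ is a sum of at most $d^{k+1}$
terms. Each has modulus at most $\kappa^{k+1}$ and is known with relative error
$O(n^{\kappa-C_1}\log n)$. Also $k\le\log_dn$, $|g(i,j)|\le n^{O(1)}$ and
$|f(i,j)|\ge n^{-\kappa}$, and the alternating sum has fewer than $2n$ terms. The
error in $a_{vv}$ is therefore at most $n^{C_2-C_1}$, where $C_2$ depends only on
$d$ and $\kappa$. A large $C_1$ gives the stated accuracy. Each step takes
polynomially many operations, and Theorem~\ref{th:main} is proved.

\section{Illustrative example and a lower bound}\label{sec:ex}

\begin{example}\label{ex}
Let every self-loop equal $-1$ and every link weight equal $1/(2d)$. Let each
measured state have its own input, so that $B_1=I$ and $B_2=0$. This network is
stable and satisfies (W.1) and (W.2) with $\kappa=2$.

Let $(H_k)_{ji}$ be the number of walks of $k$ links from $i\in M$ to $j\in M$
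whose intermediate nodes are hidden. This is an integer between $0$ and $d^k$,
and
\[
W(s)=-I+\sum_{k\ge1}\frac{H_k}{(2d)^k(s+1)^{k-1}},\qquad V=I,\qquad
\operatorname{Re}s\ge0.
\]
Cut the sum at $k=K$, and let $[Q_K,P_K]$ be the resulting pair \eqref{eq:QP}.
The entries of $W$ change by at most $2^{-K}$. Before and after the cut, the
off-diagonal entries have modulus at most $1$, and $|s-R_{ii}|\ge1/2$ because
$H_1$ has zero diagonal. Consequently, entry by entry,
\begin{equation}\label{eq:trunc}
\bigl|[Q,P]-[Q_K,P_K]\bigr|\le6\cdot2^{-K}\qquad\text{for }\operatorname{Re}s\ge0.
\end{equation}

The pair $[Q_K,P_K]$ has a realization with $p(K-1)$ hidden states, given by
$\dot z_1=-z_1+y$ and $\dot z_k=-z_k+z_{k-1}$ for $1<k<K$. Take
$p=\lceil\sqrt n\log^2n\rceil$ and $K=\lceil\log_2(6n^C)\rceil$. Then $[Q_K,P_K]$
is a legitimate estimate of $[Q,P]$ at accuracy $n^{-C}$, and its minimal
realizations have only $O(\sqrt n\log^3n)$ hidden states. From this same
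estimate, the algorithm of Section~\ref{sec:alg} recovers w.h.p.\ the $n-p$ true
hidden states and all their links.
\end{example}

The truncation also limits the information that inexact data can carry.

\begin{theorem}\label{th:lower}
Let $d\ge3$ and consider the network of Example~\ref{ex}. In each of the
following cases, every procedure outputs a graph isomorphic to $\Gamma$ with
probability $o(1)$. This holds even if the procedure knows $n$, $d$ and the
values of the weights, and has unlimited computing time.
\begin{enumerate}
\item It receives $[Q,P]$ on the whole closed right half-plane, with adversarial
errors of modulus at most $\eta<1$ in each entry, and
$p\lceil\log_2(6/\eta)\rceil\le\sqrt{n\log n}$.
\item It takes $T$ readings of $[Q,P]$ at adaptively chosen frequencies, with
independent standard complex Gaussian noise in each entry, and
$p\lceil\log_2(6nT)\rceil\le\sqrt{n\log n}$.
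\end{enumerate}
In particular, if $p=o(\sqrt{n/\log n})$, then neither inverse polynomial
accuracy nor polynomially many readings suffice.
\end{theorem}
\begin{IEEEproof}
In the first case, let $K=\lceil\log_2(6/\eta)\rceil$. By \eqref{eq:trunc} the
adversary may supply $[Q_K,P_K]$. This pair is determined by $H_1,\dots,H_K$, so
it takes at most $(2d)^{p^2K^2}\le n^{n\log(2d)}$ values. A deterministic
procedure has at most that many outputs.

By the pairing model recalled in the Appendix, there are
$\Theta((dn)!/(d!)^{2n})\ge n^{dn}e^{-O(n)}$ equally likely graphs. Each output is
isomorphic to at most $n^n$ of them. The probability of success is thus at most
$n^{n(\log(2d)+1-d)}e^{O(n)}$, which tends to zero since $\log(2d)<d-1$.
Averaging extends the bound to randomized procedures.

In the second case, put $\eta=1/(nT)$ and define $K$ as before. Replace $[Q,P]$
by $[Q_K,P_K]$ in every reading. By the chain rule, the Kullback--Leibler
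divergence between the two experiments is $O(Tp^2\eta^2)=o(1)$, uniformly in
$\Gamma$. By Pinsker's inequality the probability of success changes by $o(1)$,
and the first case applies.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
For a random $d$-regular network with fixed $d\ge3$ and bounded, non-cancelling
weights, about $\sqrt n$ measured states are necessary and sufficient to recover
the whole graph from data of inverse polynomial accuracy. Above this threshold
the dynamical structure function yields, in polynomial time, the number of hidden
states, their connections, their self-loops and, up to scaling, the link weights.

The results are asymptotic, and we have not optimized the exponent $C$. The two
bounds on $p$ differ by a factor of order $\log^{5/2}n$. Step~2 applies to any
graph satisfying (G.1)--(G.4), but we have verified these conditions only for
random regular graphs. The threshold for networks with unequal degrees is not
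determined here.

\appendix
\noindent\textbf{Proof of Proposition~\ref{prop:random}.}

In the \emph{pairing model}, each node has $d$ outgoing and $d$ incoming
half-links, and these are matched uniformly at random. For fixed $d$, the
probability that no loop or repeated link arises is bounded away from zero, and
conditionally on this event the graph is uniform \cite{CF}. It is therefore
enough to bound failure probabilities in the pairing model.

We expose links one at a time, in the standard way (see, e.g., \cite{LS}). As
long as $o(n)$ links have been exposed, the next one ends in a given set $Z$ with
conditional probability at most $2|Z|/n$. We use Chernoff's bounds for binomial
and hypergeometric variables \cite[Ch.~2]{JLR}. Reversing all links preserves the
law of $\Gamma$, so each lemma below also holds for the reversed graph.

The letters $v,w,x,y,z$ now denote nodes. Let
$\Ball_t(v)=\{y:\dist(v,y)\le t\}$ and $\beta_t=1+d+\dots+d^t\le\frac32d^t$.
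Until the last paragraph, $r$ is any deterministic integer such that
\[
\sigma_0:=p\beta_r/n=\Theta(\log^{5/4}n).
\]
Then $r\to\infty$ and $d^{2r}=o(n)$, so $2r+1\le\log_dn$ for large $n$. Put
\[
\tau=\lceil4\log_d\log n\rceil,\qquad
\tau_0=\lceil\tfrac1{100}\log_d\log n\rceil.
\]
All error terms are uniform in the nodes involved. Cycles are taken without
regard to direction, and two opposite links form a cycle.

\begin{lemma}\label{lem:cycles}
W.h.p.\ every connected subgraph with at most $10\tau$ links has at most one
cycle.
\end{lemma}
\begin{IEEEproof}
A minimal counterexample with $k$ links has $k-1$ nodes and one of $O(k^22^k)$
directed shapes. Each shape has at most $n^{k-1}(2d/n)^k$ expected copies. The
sum over $k\le10\tau$ is $(\log n)^{O(1)}/n$.
\end{IEEEproof}

\begin{lemma}\label{lem:late}
W.h.p.\ the following hold for all nodes $x,v$.
\begin{enumerate}
\item[(a)] For all but $o(d^r)$ nodes $y\in\Ball_{r+1}(v)\cap\Ball_{2r+1}(x)$,
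every shortest path from $x$ to $y$ meets every shortest path from $v$ to $y$ at
a node of $\Ball_\tau(v)$.
\item[(b)] $|\Ball_r(v)|\ge(1-d^{-2}-o(1))\beta_r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $x,v$, and integers $0\le a\le r+1$ and $0\le b\le2r+1$. Put $k=b-a$, and
give each node $z$ the time $\min\{\dist(v,z),\dist(x,z)-k\}$. In round $t\le a$,
expose the links leaving the nodes of time $t-1$. Leave for last those whose tail
is at distance $t-1$ from $v$. The earlier rounds determine which links these
are, and there are at most $d^t$ of them.

Call one of these last links a \emph{collision} if its head is $x$, $v$, or the
head of a link exposed before it. This has conditional probability
$O((d^t+d^{k+t})/n)$. By Chernoff's bound and a union bound, w.h.p.\ for all
$x,v,a,b,t$ the number of collisions in round $t$ is at most
\begin{equation}\label{eq:coll}
O\bigl(d^t(d^t+d^{k+t})/n\bigr)+\log^2n.
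\end{equation}

Let $\dist(v,y)=a$ and $\dist(x,y)=b$, and take shortest paths to $y$ from $v$
and from $x$ that do not meet in $\Ball_\tau(v)$. Let $z$ be the first node of
their longest common final segment. Then $t=\dist(v,z)>\tau$ and
$\dist(x,z)=k+t$. The predecessor of $z$ on the path from $v$ has time $t-1$.
Either $z=x$, or the other path enters $z$ from a different node, whose time is
at most $t-1$. In both cases $z$ is the head of a collision in round $t$.

Each such head accounts for at most $d^{a-t}$ nodes $y$. Summing \eqref{eq:coll}
over $\tau<t\le a$, there are
$O\bigl(d^a((d^a+d^b)/n+d^{-\tau}\log^2n)\bigr)$ such nodes. The sum over $a$ and
$b$ is $o(d^r)$, which proves (a).

For (b), take $x=v$ and $a=b=r$. Of the $\beta_r$ walks of length at most $r$
from $v$, those without collisions have distinct ends. A collision in round $t$
is the first collision of at most $\beta_rd^{-t}$ walks. Round $1$ has no
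collision, since there are no loops or repeated links. The first $\tau$ rounds
have at most one, by Lemma~\ref{lem:cycles}. By \eqref{eq:coll}, the later rounds
account for $o(\beta_r)$ walks.
\end{IEEEproof}

Call $z$ a \emph{gate} of the pair $(x,v)$ if some shortest path from $x$ to $z$
and some shortest path from $v$ to $z$ have only $z$ in common. Its \emph{depth}
is $\max\{\dist(v,z),\dist(x,z)-r\}$.

\begin{lemma}\label{lem:gates}
W.h.p.\ every pair $(x,v)$ has at most eight gates of depth at most $3\tau$, and
every pair with $x\in M$ has at most two gates of depth at most $\tau_0$.
\end{lemma}
\begin{IEEEproof}
If $x=v$, the only gate is $v$. Let $x\ne v$ and $t\in\{\tau_0,3\tau\}$. Let $U$
be the graph on $\Ball_t(v)$ formed by the links with tail in $\Ball_{t-1}(v)$,
and let $c_1$ be the dimension of its cycle space. Add a new node $x^*$. For each
link outside $U$ from $\Ball_{r+t-1}(x)$ to $\Ball_t(v)$, add a link from $x^*$
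with the same head. If $x\in\Ball_t(v)$, add also the link $x^*\to x$. Let $c_2$
be the number of added links.

Consider a gate $z$ of depth at most $t$. Take the longest final segment of its
path from $x$ that lies in $U$, precede it by the corresponding link from $x^*$,
and continue backwards along the path from $v$. This is a simple undirected path
from $x^*$ to $v$. It determines $z$, as the end of its forward part. Two such
paths differ by an element of the cycle space over $\mathbb F_2$, which has
dimension $c_1+c_2-1$. So there are at most $2^{c_1+c_2-1}$ such gates.

Expose first the $O(d^t)$ links of $U$, and then the remaining $O(d^{r+t})$ links
with tail in $\Ball_{r+t-1}(x)$. A link of the first kind closes a cycle, or
reaches $x$ for the first time, with conditional probability $O(d^t/n)$. A link
of the second kind ends in $\Ball_t(v)$ with conditional probability $O(d^t/n)$.
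Hence, for fixed $k,l$,
\[
\Pr(c_1\ge k,\ c_2\ge l)=O(q_1^kq_2^l),\qquad q_1=d^{2t}/n,\quad q_2=d^{r+2t}/n.
\]
For $t=3\tau$ we have $q_1\le q_2\le n^{-1/2+o(1)}$. A union bound over the $n^2$
pairs gives $c_1+c_2\le4$ for all of them.

For $t=\tau_0$ we have $c_1\le1$ by Lemma~\ref{lem:cycles}. The probability that
$c_1\le1$ and $c_1+c_2\ge3$ for some pair with $x\in M$ is
\[
O\bigl(pn(q_2^3+q_1q_2^2)\bigr)
=O\bigl(d^{6\tau_0}(n\sigma_0^3/p^2+\sigma_0^2/p)\bigr)=o(1),
\]
because $p^2\ge n\log^4n$.
\end{IEEEproof}

From here on we assume the conclusions of these three lemmas, for $\Gamma$ and
for its reverse.

\begin{lemma}\label{lem:two}
Let $a\le r+1$. Suppose that $x\in M$ and $b\le2r+1$, or that $x$ is arbitrary
and $b\le r$. Then, apart from $o(d^r)$ nodes, $\Ball_a(v)\cap\Ball_b(x)$ is
covered by at most two balls $\Ball_{\rho(z)}(z)$, where
\[
\rho(z)=\min\{a-\dist(v,z),\ b-\dist(x,z)\}.
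\]
In particular, if $\rho(z)<r$ for all $z$, then
$|\Ball_a(v)\cap\Ball_b(x)|\le(\frac23+o(1))\beta_r$.
\end{lemma}
\begin{IEEEproof}
Let $y$ be a node of the intersection that is not an exception in
Lemma~\ref{lem:late}(a). Take shortest paths to $y$ from $v$ and from $x$, and
let $z$ be the first node of the former that lies on the latter. Then $z$ is a
gate, $z\in\Ball_\tau(v)$, and $y\in\Ball_{\rho(z)}(z)$.

The sum of $\rho(z)$ and the depth of $z$ is at most $r+1$. So the $O(d^\tau)$
gates in $\Ball_\tau(v)$ of depth greater than $3\tau$ cover $O(d^{r-2\tau})$
nodes. At most eight gates remain, and those with $\rho(z)\le r-\tau_0$ cover
$o(d^r)$ nodes. The others have depth at most $\tau_0$. If $x\in M$, there are at
most two of them by Lemma~\ref{lem:gates}. If $b\le r$, they lie within distance
$\tau_0$ of both $x$ and $v$. Three of them would then give three distinct
undirected paths from $x$ to $v$, with at most $6\tau_0$ links in all, contrary
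to Lemma~\ref{lem:cycles}. The last claim follows from
$\beta_{r-1}\le\beta_r/3$.
\end{IEEEproof}

\emph{Passing to measured nodes.}
By symmetry, we may regard $M$ as a uniform $p$-subset independent of $\Gamma$.
Consider any family of $n^{O(1)}$ sets $Y$, determined by $\Gamma$, each of size
$O(d^r)$. Since $\sigma_0/\log n\to\infty$, Chernoff's bound shows that w.h.p.\
all of them satisfy
\begin{equation}\label{eq:sample}
|Y\cap M|=\bigl(|Y|/\beta_r+o(1)\bigr)\sigma_0.
\end{equation}
Each set used below is specified by $\Gamma$, at most three nodes and at most two
radii. We include in the family the sets for all choices of these nodes, measured
or not. Let $\sigma$ be any number with $\sigma=(1+o(1))\sigma_0$.

\emph{Conditions (G.1)--(G.3).}
Lemma~\ref{lem:late}(b) and \eqref{eq:sample} give
$|\Out_r(v)|,|\In_r(v)|\ge0.88\sigma$, since $1-d^{-2}\ge8/9$. We now use the
last claim of Lemma~\ref{lem:two}, with \eqref{eq:sample}, four times. With $x=i$
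and $(a,b)=(r,2r)$ or $(r+1,2r)$, it gives the two parts of (G.3). In the reversed
graph, with $x=j$ and $(a,b)=(r,2r+1)$, it gives
$|\In_r(v)\cap\In_{2r+1}(j)|\le0.67\sigma$ when $\dist(v,j)>r+1$. This implies
(G.2). In the reversed graph, with $x=w\ne v$ and $a=b=r$, it gives
$|\In_r(v)\cap\In_r(w)|\le0.67\sigma$. This completes (G.1).

\emph{Condition (G.5).}
By Lemma~\ref{lem:late}(b), the number of nodes at distance exactly $r$ from a
given node, or to a given node, is at least
\begin{equation}\label{eq:sphere}
d^r-(d^{-2}+o(1))\beta_r\ \ge\ d^r-(\tfrac12+o(1))d^{r-1}.
\end{equation}
For a link $v\to w$, let $Y(v,w)$ be the set of nodes $x$ with $\dist(x,w)=r$
such that all shortest paths from $x$ to $w$ end with this link. The other links
into $w$ account for at most $(d-1)d^{r-1}$ nodes. So
$|Y(v,w)|\ge(\frac12-o(1))d^{r-1}$, and this set meets $M$ by \eqref{eq:sample}.

\emph{Condition (G.4).}
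Fix a link $v\to w$. The node $w$ has at least two other in-neighbors. By
Lemma~\ref{lem:cycles} we can choose one of them, $v'$, so that no cycle of length
at most $2\tau+14$ contains both $v\to w$ and $v'\to w$.

Call $x\in Y(v',w)$ \emph{good} if, for every
$z\in\Ball_6(v)\cap\Ball_{r+5}(x)$, the node $w$ lies on a shortest path from $v$
to $z$ or on a shortest path from $x$ to $z$. We claim that all but $o(d^r)$
nodes of $Y(v',w)$ are good. Apply Lemma~\ref{lem:late}(a), in the reversed
graph, to the boundedly many pairs $(z,v')$ with $z\in\Ball_6(v)$. Let $x$ be an
exception for none of them, and let $z\in\Ball_6(v)\cap\Ball_{r+5}(x)$.

Shortest paths from $x$ to $v'$ and from $x$ to $z$ then share a node $y$ with
$\dist(y,v')\le\tau$. Since $\dist(x,v')=r-1$, we have $\dist(y,z)\le\tau+6$. The
path from $y$ to $v'$ avoids $w$, because $\dist(x,w)=r$. Suppose that the path
from $y$ to $z$ and a shortest path from $v$ to $z$ avoided $w$ as well. These
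three paths would join $v'$ to $v$ by at most $2\tau+12$ links without meeting
$w$, contrary to the choice of $v'$. This proves the claim.

By \eqref{eq:sample}, some good node $i$ is measured. Apply Lemma~\ref{lem:two}
with $x=i$ and $(a,b)=(r+1,2r)$. If $\rho(z)\ge r-5$, then
$z\in\Ball_6(v)\cap\Ball_{r+5}(i)$. Since $i$ is good, either
$\dist(v,z)=1+\dist(w,z)$ or $\dist(i,z)=r+\dist(w,z)$. In both cases
$\Ball_{\rho(z)}(z)\subseteq\Ball_r(w)$. If $\rho(z)\le r-6$, the ball has at
most $3^{-6}\beta_r$ nodes. Hence
\[
|\Ball_{r+1}(v)\cap\Ball_{2r}(i)|\le(1+2\cdot3^{-6}+o(1))\beta_r,
\]
and (G.4) follows from \eqref{eq:sample}.

\emph{Condition (G.6).}
Let $i\in\In_r(v)$. We count the nodes $y$ with $\dist(v,y)=r$ for which some
shortest path from $i$ to $y$ avoids $v$. By Lemma~\ref{lem:late}(a), all but
$o(d^r)$ of them are at distance $r-t$ from a gate $z$ of $(i,v)$ with
$1\le t=\dist(v,z)\le\tau$. This gate has depth $t$, since $\dist(i,z)\le r+t$.

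The node $v$ is itself a gate, of depth $0$. By Lemma~\ref{lem:gates}, at most
one other gate has depth at most $\tau_0$, and it accounts for at most $d^{r-1}$
nodes $y$. The deeper gates account for at most $8d^{r-\tau_0}$. So $i$ and $i'$
together exclude at most $(2+o(1))d^{r-1}$ nodes. By \eqref{eq:sphere}, at least
$(d-\frac52-o(1))d^{r-1}$ nodes remain, and one of them is measured by
\eqref{eq:sample}.

\emph{Condition (G.7).}
The bipartite graph is regular. If it is disconnected, it has a component with
$k$ nodes on each side, for some $1\le k\le n/2$. In the pairing model this has
probability at most
\[
\sum_{1\le k\le n/2}\binom nk^2\binom{dn}{dk}^{-1}
\le\sum_{1\le k\le n/2}\binom nk^{2-d}=O(1/n).
\]

\emph{The choice of $r$ and $\sigma$.}
Let $r_0$ be the least integer with $p\beta_{r_0}/n\ge(\log p)^{5/4}$. Exposing
$\Ball_{r_0+1}(1)$ takes $o(\sqrt n)$ links, so w.h.p.\ no node is reached twice.
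Then $|\Ball_t(1)|=\beta_t$ for all $t\le r_0+1$. By \eqref{eq:sample}, the
integer $r$ of Proposition~\ref{prop:random} belongs to $\{r_0-1,r_0,r_0+1\}$,
and $\sigma=(1+o(1))p\beta_r/n$. The argument above applies to each of these
three values of $r$, which completes the proof.\hfill$\blacksquare$

\end{document}
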